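\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\def\cA{{\cal A}}\def\cB{{\cal B}}\def\cF{{\cal F}}\def\cG{{\cal G}}\def\cH{{\cal H}}
\def\cK{{\cal K}}\def\cL{{\cal L}}\def\cM{{\cal M}}\def\cN{{\cal N}}\def\cP{{\cal P}}
\def\cQ{{\cal Q}}\def\cR{{\cal R}}\def\cS{{\cal S}}\def\cT{{\cal T}}
\def\cX{{\cal X}}\def\cY{{\cal Y}}\def\cZ{{\cal Z}}
\def\R{\mathbb R}\def\C{\mathbb C}\def\fa{\mathfrak a}\def\fb{\mathfrak b}
\def\Sf{\widehat\Sigma_f}\def\Sg{\widehat\Sigma_g}\def\eps{\varepsilon}\def\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[2]{[\![#1,#2]\!]}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

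\title{\Large\bf Critical Error Tolerances of Symmetric Gauss-Seidel Decomposition based
Proximal ADMMs for Convex Composite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard convergence theorems for inexact alternating direction methods of multipliers
(ADMMs) require summable subproblem tolerances. We determine how fast the tolerances have to
decay when the method is stopped by a test on the Karush-Kuhn-Tucker (KKT) residual. For
tolerances $k^{-\nu}$, the critical value of $\nu$ is $1/2$ over all convex problems with a KKT
point, and $1/4$ over the semi-algebraic ones. More precisely, for $0<\nu<1$ the residual is always
$O(k^{1/2-\nu})$, and on a semi-algebraic problem its running mean is $O(k^{1/4-\nu+\delta})$ for
every $\delta>0$. Neither exponent can be lowered. Below the critical values, the constraint
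violation of the classic ADMM can tend to infinity on a fixed finite dimensional problem. The upper
bounds hold for the whole {\sf sGS-imiPADMM} framework of Chen, Sun, Toh and Zhang, and they need no
error bound and no boundedness of the iterates or of the solution set.
\end{abstract}

\noindent{\small{\bf Keywords.} Convex optimization, alternating direction method of multipliers,
symmetric Gauss-Seidel decomposition, non-summable errors, KKT residual, semi-algebraic set.

\smallskip\noindent{\bf AMS Subject Classification.} 90C25, 90C22, 65K05, 47H05, 14P10.}

\section{Introduction}
This paper is concerned with inexact methods for the convex composite problem
\begin{equation}\label{prob}
\min_{x\in\cX,\,y\in\cY}\{p(x)+f(x)+q(y)+g(y)\mid \cA^*x+\cB^*y=c\},
\end{equation}
in which
\begin{itemize}
\item[-] $\cX=\cX_1\times\cdots\times\cX_m$, $\cY=\cY_1\times\cdots\times\cY_n$ and $\cZ$ are
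Euclidean spaces, $\cA:\cZ\to\cX$ and $\cB:\cZ\to\cY$ are linear, and $c\in\cZ$;
\item[-] $p$ and $q$ are closed proper convex functions that depend only on $x_1$ and $y_1$,
respectively;
\item[-] $f$ and $g$ are convex and have Lipschitz continuous gradients.
\end{itemize}

Chen, Sun, Toh and Zhang \cite{CSTZ} gathered the main techniques for solving \eqref{prob} by an
alternating direction method of multipliers (ADMM) into one algorithm, the {\sf sGS-imiPADMM}. It
combines the symmetric Gauss-Seidel (sGS) decomposition \cite{LST}, majorization, indefinite proximal
terms and large dual step-lengths. As in \cite{CST}, the subproblems of iteration $k$ are solved only
up to a tolerance $\eps_k$. The iterates converge if $\sum_k\eps_k<\infty$.

Summability goes back to Rockafellar \cite{Roc} for the proximal point algorithm and to Eckstein and
Bertsekas \cite{EB} for the ADMM, and it is still the standard hypothesis \cite{LRS}. It can be
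replaced by relative error criteria if one adds a correction step or an auxiliary sequence
\cite{SS,EY}; see also \cite{Zas,LMT} on proximal methods with non-summable errors. For the
convergence of the unmodified iterates, summability is necessary for a trivial reason: the errors
can push the iterates along a line of solutions. A solver is not harmed by this, since it stops as
soon as the Karush-Kuhn-Tucker (KKT) residual is small. The relevant question is therefore
\emph{how slowly $\eps_k$ may decay if this stopping test must eventually be met}.

We answer this question for $\eps_k=O(k^{-\nu})$.
\begin{itemize}
\item[-] Over all problems \eqref{prob} with a KKT point, the critical exponent is $1/2$. The
residual tends to zero if $\nu>1/2$. For each $\nu<1/2$, it can tend to infinity.
\item[-] Over the semi-algebraic problems, the critical exponent is $1/4$. The running mean of the
residual tends to zero if $\nu>1/4$. For each $\nu<1/4$, the residual can tend to infinity.
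\end{itemize}
The second class contains linear and quadratic semidefinite programming, for which the framework
was designed. The second statement is our main result. We are not aware of an earlier result of
this kind, even for the proximal point algorithm.

Both exponents come from resonance. A primal variable and a multiplier can rotate about each other
at a low frequency $\omega$, and the method damps such a rotation at the rate $\omega^2$. Errors of
size $\eps$ can thus sustain a residual $\eps/\omega$. In $k$ iterations one can excite the
frequency $\omega=k^{-1/2}$. On one fixed problem, however, the frequency has to change as $k$ grows.
In a semi-algebraic problem it must change gradually, and we show that monotonicity then forces
additional damping. The worst frequency becomes $\omega=k^{-1/4}$.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} states the algorithm and the
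results. The upper bounds are proved in section \ref{sec:up}, with one theorem on monotone sets
deferred to the appendix. The lower bounds are proved in section \ref{sec:low}, and section
\ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|u\|_\cH^2:=\ip{u}{\cH u}$ and $\Delta u^k:=u^k-u^{k-1}$. For a self-adjoint block
operator $\cH$ with block diagonal part $\cH_d\succ0$ and strictly upper triangular part $\cH_u$, let
${\rm sGS}(\cH):=\cH_u\cH_d^{-1}\cH_u^*$. The notation $a\lesssim b$ means $a\le Cb$ with a constant
$C$ independent of the iteration counters, and $a\asymp b$ means $a\lesssim b\lesssim a$. A set
$\cG\subset\R^d\times\R^d$ is monotone if $\ip{u-u'}{v-v'}\ge0$ for all $(u,v),(u',v')\in\cG$.

\subsection{Semi-algebraic sets}
A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial
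equations and inequalities. A function is semi-algebraic if its graph is. We call problem
\eqref{prob} semi-algebraic if $p,f,q,g$ are. We use three standard facts \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. By
Carath\'eodory's theorem, this includes convex hulls.
\item[(S2)] If a semi-algebraic subset of $\R\times\R^d$ contains points $(t,u)$ with arbitrarily
large $t$, then it contains the graph of a semi-algebraic map on a half-line $(t_0,\infty)$.
\item[(S3)] For large $t$, such a map is the sum of a convergent Puiseux series
$\sum_{j\ge j_0}u_jt^{-j/N}$.
\end{itemize}

\section{The {\sf sGS-imiPADMM} with Non-Summable Tolerances}\label{sec:main}
Fix $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and self-adjoint operators $\Sf,\widetilde\cS$ on $\cX$
and $\Sg,\widetilde\cT$ on $\cY$. For $w'=(x',y',z')$, the majorized proximal augmented Lagrangian
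is, up to a constant,
\begin{align*}
\cL_\sigma(x,y;w'):={}&p(x)+\ip{\nabla f(x')}{x}+q(y)+\ip{\nabla g(y')}{y}
+\ip{z'}{\cA^*x+\cB^*y-c}\\
&+\tfrac\sigma2\|\cA^*x+\cB^*y-c\|^2+\tfrac12\|x-x'\|^2_{\Sf+\widetilde\cS}
+\tfrac12\|y-y'\|^2_{\Sg+\widetilde\cT}.
\end{align*}
The following is the algorithm of \cite{CSTZ}, with no restriction on the tolerances.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1 ({\sf sGS-imiPADMM}).} Choose
$w^0\in{\rm dom}\,p\times{\rm dom}\,q\times\cZ$ and numbers $\eps_k\ge0$.
For $k=1,2,\ldots$, compute $w^k=(x^k,y^k,z^k)$ as follows.

\smallskip
{\bf Step 1.} Starting at $(x^{k-1},y^{k-1})$, minimize $\cL_\sigma(\cdot,\cdot;w^{k-1})$
approximately over one block at a time, in the order $x_m,\ldots,x_2,x_1,x_2,\ldots,x_m$. A new
block value is accepted if the block objective has there a subgradient of norm at most $\eps_k$.
Call the result $x^k$.

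\smallskip
{\bf Step 2.} Continue in the same way with $y_n,\ldots,y_2,y_1,y_2,\ldots,y_n$ to obtain $y^k$.

\smallskip
{\bf Step 3.} Set $r^k:=\cA^*x^k+\cB^*y^k-c$ and $z^k:=z^{k-1}+\tau\sigma r^k$.}}

\medskip\noindent
The classic ADMM is the case $m=n=1$, $f=g=0$, with all four operators equal to zero. Put
$\cM:=\Sf+\sigma\cA\cA^*+\widetilde\cS$ and $\cN:=\Sg+\sigma\cB\cB^*+\widetilde\cT$, and define the
KKT residual
\[
\cR(w):={\rm dist}(0,\partial p(x)+\nabla f(x)+\cA z)+{\rm dist}(0,\partial q(y)+\nabla g(y)+\cB z)
+\|\cA^*x+\cB^*y-c\|.
\]
We keep the hypotheses of \cite[Theorem 3.1]{CSTZ}, apart from summability.

\begin{assumption}\label{ass}
{\rm(i)} There is a point $\bar w=(\bar x,\bar y,\bar z)$ with $\cR(\bar w)=0$.

{\rm(ii)} $\Sf\succeq0$ and $f(x)\le f(x')+\ip{\nabla f(x')}{x-x'}+\frac12\|x-x'\|^2_{\Sf}$ for all
$x,x'$. The same holds for $g$ and $\Sg$.

{\rm(iii)} $\widetilde\cS\succeq-\frac12\Sf$, $\widetilde\cT\succeq-\frac12\Sg$, $\cM_d\succ0$ and
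$\cN_d\succ0$. The operators $\cS:=\widetilde\cS+{\rm sGS}(\cM)$ and
$\cT:=\widetilde\cT+{\rm sGS}(\cN)$ satisfy $\frac12\Sf+\cS+\sigma\cA\cA^*\succ0$ and
$\frac12\Sg+\cT+\sigma\cB\cB^*\succ0$.
\end{assumption}

\begin{theorem}[Convex problems]\label{thm:gen}
Under Assumption \ref{ass}, every sequence generated by Algorithm 1 satisfies
\[
\cR(w^k)\lesssim\frac1{\sqrt k}\Big(1+\sum_{j=1}^k\eps_j\Big)
+\Big(\sum_{k/2\le j\le k}\eps_j^2\Big)^{1/2}.
\]
Hence $\cR(w^k)\to0$ if $\sum_k\eps_k^2<\infty$ or $\eps_k=o(k^{-1/2})$. If $\eps_k=O(k^{-\nu})$ with
$0<\nu<1$, then $\cR(w^k)=O(k^{1/2-\nu})$.
\end{theorem}

\begin{theorem}[Semi-algebraic problems]\label{thm:sa}
Let Assumption \ref{ass} hold, let problem \eqref{prob} be semi-algebraic, and let
$\eps_k=O(k^{-\nu})$ with $0<\nu<1$. Then every sequence generated by Algorithm 1 satisfies, for each
$\delta>0$,
\[
\frac1k\sum_{j=1}^k\cR(w^j)=O(k^{1/4-\nu+\delta})
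\qquad\mbox{and}\qquad \cR(w^k)=O(k^{1/3-\nu+\delta}).
\]
\end{theorem}

\begin{theorem}[Optimality of $1/2$ and $1/4$]\label{thm:low}
Let $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$, $\nu\in(0,1)$ and $\delta>0$ be given, and let
$\eps_k=k^{-\nu}$.
\begin{itemize}
\item[\rm(i)] There are a semi-algebraic problem with $\cX=\R^7$ and $\cY=\R^4$, and a run of the
classic ADMM with these tolerances, such that Assumption \ref{ass} holds and
$\|r^k\|\gtrsim k^{1/4-\nu-\delta}$ for all $k\ge1$.
\item[\rm(ii)] There are a finite dimensional problem and a run of the classic ADMM with these
tolerances such that Assumption \ref{ass} holds and $\|r^k\|\gtrsim k^{1/2-\nu-\delta}$ for all
$k\ge1$.
\end{itemize}
\end{theorem}

The usual residual defined through proximal mappings lies between $\|r^k\|$ and $\cR(w^k)$, so all
three theorems apply to it. The table compares the guarantees for $\eps_k=k^{-\nu}$.
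``Termination'' means that every test $\cR(w^k)\le{\rm tol}$ with ${\rm tol}>0$ is met for some $k$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
{\bf Ref.}&Problems&Guarantee&Holds for&Can fail for\\\hline
\cite{CST,CSTZ}&convex&$w^k$ converges&$\nu>1$&$\nu\le1$\\\hline
This paper&convex&$\cR(w^k)\to0$, termination&$\nu>1/2$&$\nu<1/2$\\\hline
This paper&semi-algebraic&termination&$\nu>1/4$&$\nu<1/4$\\\hline
This paper&semi-algebraic&$\cR(w^k)\to0$&$\nu>1/3$&$\nu<1/4$\\\hline
\end{tabular}
\end{center}

\begin{remark}
For iterations of an averaged map, the order $k^{1/2-\nu}$ can be read off the estimates of Bravo,
Cominetti and Pavez-Sign\'e \cite{BCP}. Theorem \ref{thm:gen} extends this order to the whole
framework, including $\tau>1$. Slow rotations are the known worst case for the exact ADMM, in
infinite dimensions \cite{DY} or on problems that depend on the number of iterations \cite{CSYZZ}.
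In Theorem \ref{thm:low}, one finite dimensional problem serves for all $k$.
\end{remark}

\section{Convergence Analysis}\label{sec:up}
Assumption \ref{ass} is in force throughout this section. We first bound the iterates and their
first two differences, and then bring in semi-algebraicity.

\subsection{Basic estimates}
Let $\cP:=\Sf+\cS$, $\cQ:=\Sg+\cT$, $\cP_0:=\cP-\frac12\Sf\succeq0$ and
$\cQ_0:=\cQ-\frac12\Sg\succeq0$. Define
\begin{equation}\label{xi}
\xi^k:=-\cA(z^{k-1}+\sigma r^k-\sigma\cB^*\Delta y^k)-\cP\Delta x^k,\qquad
\eta^k:=-\cB(z^{k-1}+\sigma r^k)-\cQ\Delta y^k.
\end{equation}
The inexact sGS decomposition theorem, in the form of \cite[Proposition 4.1]{CSTZ}, concerns a single
iteration and does not use summability. It gives $d^k=(d_x^k,d_y^k)$ with $\|d^k\|\lesssim\eps_k$ and
\begin{equation}\label{incl}
\xi^k+d_x^k\in\partial p(x^k)+\nabla f(x^{k-1}),\qquad
\eta^k+d_y^k\in\partial q(y^k)+\nabla g(y^{k-1}).
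\end{equation}
In particular,
\begin{equation}\label{res}
\cR(w^k)\lesssim\|\Delta w^k\|+\eps_k.
\end{equation}

Consider the quadratic forms $\fa(s,x,h):=\ip sx+\frac14\|h\|^2_{\Sf}$ and
$\fb(s,y,h):=\ip sy+\frac14\|h\|^2_{\Sg}$. Call $X=(s,x,h)$ \emph{admissible} if
$s\in\partial p(x)+\nabla f(x-h)$, and likewise for $Y=(s,y,h)$. By \cite[Lemma A.1]{CSTZ},
$\ip{\nabla f(a)-\nabla f(a')}{b-a'}\ge-\frac14\|b-a\|^2_{\Sf}$ for all $a,a',b$. Take $a=x-h$,
$a'=x'-h'$, $b=a'+x-x'$ and use the monotonicity of $\partial p$. With the same argument for $q$
and $g$, we get
\begin{equation}\label{mono}
\fa(X-X')\ge0\quad\mbox{and}\quad\fb(Y-Y')\ge0\qquad\mbox{for admissible }X,X',Y,Y'.
\end{equation}
By \eqref{incl}, $X^k:=(\xi^k+d_x^k,x^k,\Delta x^k)$ and $Y^k:=(\eta^k+d_y^k,y^k,\Delta y^k)$ are
admissible. Let
\[
Lw:=\big(\cP^{1/2}x,\ (\cQ+\sigma\cB\cB^*)^{1/2}y,\ z/\sqrt{\tau\sigma}\big).
\]
The bound on $\tau$ allows us to fix $\kappa$ with $(1-\tau)^2<\kappa<2-\tau$. The next lemma is the
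algebraic content of the classical convergence proof \cite{FG,CSTZ}. We will apply it to sequences
that are not generated by the algorithm.

\begin{lemma}\label{lem:alg}
Let $\{w^k\}$ be any sequence with $\Delta z^k=\tau\sigma r^k$, where now $r^k=\cA^*x^k+\cB^*y^k$.
Define $\xi^k,\eta^k$ by \eqref{xi}, and put
\begin{gather*}
a_k:=\fa(\xi^k,x^k,\Delta x^k),\quad b_k:=\fb(\eta^k,y^k,\Delta y^k),\quad
b_k':=\fb(\Delta\eta^k,\Delta y^k,\Delta^2y^k),\\
\phi_k:=\|Lw^k\|^2+\|\Delta y^k\|_\cQ^2+\kappa\sigma\|r^k\|^2.
\end{gather*}
Then $\|w^k\|^2\lesssim\phi_k$, and there is $\kappa_0>0$ such that, with $s^k:=\cB^*\Delta y^k$,
\begin{align}
2(a_k+b_k)={}&\|Lw^{k-1}\|^2-\|Lw^k\|^2-\|\Delta x^k\|^2_{\cP_0}-\|\Delta y^k\|^2_{\cQ_0}\notag\\
&-\sigma\|r^k-s^k\|^2-(1-\tau)\sigma\|r^k\|^2,\label{I}\\
2(a_k+b_k+b_k')\le{}&\phi_{k-1}-\phi_k-\kappa_0\|\Delta w^k\|^2.\label{II}
\end{align}
\end{lemma}
\begin{proof}
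The number $\phi_k$ controls $y^k$, $z^k$, $\cP^{1/2}x^k$ and $\cA^*x^k=r^k-\cB^*y^k$. Since
$\cP+\sigma\cA\cA^*\succ0$, it controls $w^k$. Next,
\[
\ip{\xi^k}{x^k}+\ip{\eta^k}{y^k}=-\ip{z^{k-1}+\sigma r^k}{r^k}+\sigma\ip{s^k}{r^k}
-\ip{\cP\Delta x^k}{x^k}-\ip{(\cQ+\sigma\cB\cB^*)\Delta y^k}{y^k},
\]
and $2\ip{z^{k-1}}{r^k}=(\|z^k\|^2-\|z^{k-1}\|^2)/(\tau\sigma)-\tau\sigma\|r^k\|^2$. Polarizing the
last two inner products gives \eqref{I}. From
$\Delta\eta^k=-\sigma\cB(r^k-(1-\tau)r^{k-1})-\cQ\Delta^2y^k$ and $\cQ_0\succeq0$ we get
\[
2b_k'\le-2\sigma\ip{r^k-(1-\tau)r^{k-1}}{s^k}+\|\Delta y^{k-1}\|_\cQ^2-\|\Delta y^k\|_\cQ^2.
\]
Adding \eqref{I}, we see that $\phi_{k-1}-\phi_k-2(a_k+b_k+b_k')$ is at least
\[
\|\Delta x^k\|^2_{\cP_0}+\|\Delta y^k\|^2_{\cQ_0}+(2-\tau-\kappa)\sigma\|r^k\|^2
+\sigma\big(\kappa\|r^{k-1}\|^2-2(1-\tau)\ip{r^{k-1}}{s^k}+\|s^k\|^2\big).
\]
By the choice of $\kappa$, this controls $r^k$, $r^{k-1}$ and $s^k$. It therefore controls
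$\Delta z^k$ and $\cA^*\Delta x^k=r^k-r^{k-1}-s^k$. Assumption \ref{ass}(iii) gives \eqref{II}.
\end{proof}

We return to the sequence generated by Algorithm 1, and put
\[
E_k:=1+\sum_{j=1}^k\eps_j,\qquad
\mu_l:=(3/4)^l+\sum_{i=1}^l(3/4)^{l-i}\big(\|\Delta w^i\|+\eps_i\big).
\]
In part (ii) below, the errors after iteration $l$ enter only through their squares. The proof
filters the iterates geometrically, in the manner of the Zames-Falb multipliers used in \cite{LRP}.

\begin{proposition}\label{prop:basic}
For $2\le l\le k$,
\begin{itemize}
\item[\rm(i)] $\|w^k\|^2+\sum_{j=1}^k\|\Delta w^j\|^2\lesssim E_k^2$;
\item[\rm(ii)] $\|\Delta w^k\|^2+\sum_{j=l+1}^k\|\Delta^2w^j\|^2\lesssim\mu_l^2+\sum_{j=l}^k\eps_j^2$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Apply \eqref{II} to $w^k-\bar w$. The triples $(-\cA\bar z,\bar x,0)$ and $(-\cB\bar z,\bar y,0)$
are admissible. So \eqref{mono} gives $a_k\ge-\ip{d_x^k}{x^k-\bar x}$,
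$b_k\ge-\ip{d_y^k}{y^k-\bar y}$ and $b_k'\ge-\ip{\Delta d_y^k}{\Delta y^k}$ for $k\ge2$. Hence
\[
\phi_k-\phi_{k-1}+\kappa_0\|\Delta w^k\|^2\le C(\eps_k+\eps_{k-1})(\phi_k^{1/2}+\phi_{k-1}^{1/2}).
\]
This yields $\phi_k^{1/2}\le\phi_{k-1}^{1/2}+C(\eps_k+\eps_{k-1})$, so $\phi_k\lesssim E_k^2$.
Summing the displayed inequality gives (i).

(ii) Redefine $w^j:=(\bar x,\bar y,z^0)$ for all $j\le0$. Then $\Delta z^j=\tau\sigma r^j$ for every
integer $j$. Choose $d^j$ for $j\le1$, constant for $j\le0$, so that \eqref{incl} holds for every
$j$. These changes are covered by the term $(3/4)^l$ in $\mu_l$. For a sequence $U^j$ that is
constant for $j\le0$, put
\[
\overline U^j:=\sum_{i\ge1}2^{-i}U^{j-i},\qquad\widehat U^j:=U^j-\overline U^j.
\]
Then $\overline U^{j+1}=\frac12(U^j+\overline U^j)$, and therefore
\begin{equation}\label{filt}
\widehat U^j=2\Delta\overline U^{j+1},\qquad\Delta U^j=\widehat U^j-\tfrac12\widehat U^{j-1}.
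\end{equation}
By \eqref{mono},
\[
V_j:=\sum_{i\ge1}2^{-i}\fa(X^{j-i})-\fa(\overline X^j)
=\frac12\sum_{i,i'\ge1}2^{-i-i'}\fa(X^{j-i}-X^{j-i'})\ge0.
\]
The parallelogram law gives $V_{j+1}=\frac12V_j+\frac14\fa(\widehat X^j)$. Hence
$\fa(\widehat X^j)\ge2(V_{j+1}-V_j)$. Define $W_j\ge0$ in the same way from $\fb$ and $Y^j$. By
\eqref{filt} and \eqref{mono},
\[
\fb(\widehat Y^j)+\fb(\Delta\widehat Y^j)=2\fb(\Delta Y^j)+\tfrac12\fb(\widehat Y^{j-1})
\ge W_j-W_{j-1}.
\]
Since $\|X^l-X^{l-i}\|+\|Y^l-Y^{l-i}\|\lesssim(4/3)^i\mu_l$ and $(4/3)^2<2$, we have
$V_{l+1}+W_l\lesssim\mu_l^2$. Also $\|\widehat w^l\|+\|\widehat w^{l-1}\|\lesssim\mu_l$.

The map $U\mapsto\widehat U$ is linear, commutes with shifts and annihilates constants. So Lemma
\ref{lem:alg} applies to $\widehat w^j$. Sum \eqref{II} over $l<j\le k$, and regard $d^j$ as a vector
with zero $z$-component. We obtain
\[
\|\widehat w^k\|^2+\sum_{j=l+1}^k\|\Delta\widehat w^j\|^2\lesssim\mu_l^2
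+\Big|\sum_{j=l+1}^k\ip{\widehat d^j}{\widehat w^j}\Big|
+\sum_{j=l+1}^k\|\Delta\widehat d^j\|\,\|\Delta\widehat w^j\|.
\]
By \eqref{filt} and summation by parts,
\[
\frac12\sum_{j=l+1}^k\ip{\widehat d^j}{\widehat w^j}=\ip{\overline d^{k+1}}{\widehat w^k}
-\ip{\overline d^{l+1}}{\widehat w^l}-\sum_{j=l+1}^k\ip{\overline d^j}{\Delta\widehat w^j}.
\]
Young's convolution inequality gives
$\sum_{j=l}^{k+1}\|\overline d^j\|^2+\sum_{j=l}^k\|\widehat d^j\|^2\lesssim
\mu_l^2+\sum_{j=l}^k\eps_j^2$. Absorbing the terms in $\widehat w^k$ and $\Delta\widehat w^j$ into the
left-hand side, we find
$\|\widehat w^k\|^2+\sum_{j=l+1}^k\|\Delta\widehat w^j\|^2\lesssim\mu_l^2+\sum_{j=l}^k\eps_j^2$.
The second identity in \eqref{filt} turns this into (ii).
\end{proof}

\subsection{Inexact steps along a semi-algebraic monotone set}
Let $w^+$ denote the result of one exact iteration started at $w$. The relations \eqref{incl} are
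the optimality conditions of two strongly convex problems, perturbed by $d^k$. Hence
\begin{equation}\label{close}
\|w^k-(w^{k-1})^+\|\lesssim\eps_k.
\end{equation}
From $\cA^*\Delta x^k=\Delta^2z^k/(\tau\sigma)-\cB^*\Delta y^k$ we also have, for $k\ge2$,
\begin{equation}\label{Lw}
\|\Delta w^k\|\lesssim\|L\Delta w^k\|+\|L\Delta w^{k-1}\|.
\end{equation}

\begin{lemma}\label{lem:G}
The set $\cG:=\{(Lw,L(w-w^+))\mid w\in\cX\times\cY\times\cZ\}$ is monotone. It is semi-algebraic if
problem \eqref{prob} is.
\end{lemma}
\begin{proof}
Identity \eqref{I} involves one step only, so it applies to the difference of two exact steps. Let
$(u,v)$ be the difference of the two points of $\cG$, and $r$ that of the two constraint residuals.
By \eqref{mono}, $\|u\|^2-\|u-v\|^2\ge(1-\tau)\sigma\|r\|^2$. The last component of $v$ shows that
$\|v\|^2\ge\tau\sigma\|r\|^2$. Thus $2\ip uv\ge\sigma\|r\|^2\ge0$. The second assertion follows
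from (S1).
\end{proof}

So $Lw^k$ performs inexact explicit steps along a monotone set. The next theorem bounds the mean
length of such steps. It is proved in Appendix \ref{app}.

\begin{theorem}[Mean step length]\label{thm:abs}
Let $\cG\subset\R^d\times\R^d$ be monotone and semi-algebraic. Let $\nu\in\R$, $\gamma\in(0,1]$,
$C\ge1$ and $\delta>0$. For all sufficiently large $t$, the following holds with $\eps:=t^{-\nu}$ and
any integer $T\in[t^\gamma/C,t^\gamma]$. Suppose that the points $(u^k,v^k)\in\cG$, $0\le k\le T$,
and the steps $s^k:=u^{k+1}-u^k$, $0\le k<T$, satisfy
\begin{equation}\label{hyp}
\|u^k\|\le Ct\eps,\quad\|s^k+v^k\|\le C\eps,\quad\|s^k\|\le C\sqrt T\eps,\quad
\sum_{k=1}^{T-1}\|\Delta s^k\|^2\le CT\eps^2.
\end{equation}
Then $\frac1T\sum_{k=0}^{T-1}\|s^k\|\le t^{1/2+\delta}\,T^{-1/4}\eps$.
\end{theorem}

\subsection{Proofs of the upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:gen}]
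By Proposition \ref{prop:basic}(i) and Young's inequality, $\sum_{l=1}^k\mu_l^2\lesssim E_k^2$. So for
$k\ge4$ some $l\in[k/2,k]$ has $\mu_l^2\lesssim E_k^2/k$. Proposition \ref{prop:basic}(ii) gives the
asserted bound for $\|\Delta w^k\|$, and \eqref{res} gives it for $\cR(w^k)$. If
$\sum_k\eps_k^2<\infty$ or $\eps_k=o(k^{-1/2})$, then $E_k=o(\sqrt k)$ and both terms tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sa}]
Suppose that
\begin{equation}\label{boot}
\|\Delta w^k\|=O(k^{a-\nu})\quad\mbox{for some }a\in(1/3,1/2].
\end{equation}
By the previous proof, this holds for $a=1/2$. For a large integer $t$, let
$T:=\lfloor t^{2a}/2\rfloor$ and $u^k:=Lw^{t-T+k}$, and take $\cG$ from Lemma \ref{lem:G}. The four
conditions in \eqref{hyp} follow, in order, from Proposition \ref{prop:basic}(i), \eqref{close},
\eqref{boot} and Proposition \ref{prop:basic}(ii), where $\mu_l\lesssim l^{a-\nu}$. By Theorem
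\ref{thm:abs} and \eqref{Lw},
\begin{equation}\label{win}
\sum_{j=t-T+2}^t\|\Delta w^j\|\lesssim t^{1/2+3a/2-\nu+\delta}.
\end{equation}
For $a=1/2$ this gives $\sum_{2t/3<j\le t}\cR(w^j)\lesssim t^{5/4-\nu+\delta}$. Summing over
geometrically decreasing values of $t$ proves the first assertion.

For general $a$, let $T':=\lfloor t^{1/3+a}\rfloor=o(T)$, and average $\mu_l$ over $t-T'<l\le t$. The
indices $i<t-T+2$ contribute less than any power of $t$. So by \eqref{win} some such $l$ has
$\mu_l\lesssim t^{1/6+a/2-\nu+\delta}$. Also
$(\sum_{j=l}^t\eps_j^2)^{1/2}\lesssim t^{1/6+a/2-\nu}$. Proposition \ref{prop:basic}(ii) now shows
that the exponent $a$ in \eqref{boot} can be replaced by $1/6+a/2+\delta$, for any $\delta>0$. The
iterates of $a\mapsto1/6+a/2$ decrease from $1/2$ to $1/3$. Hence \eqref{boot} holds for every
$a>1/3$, and \eqref{res} completes the proof.
\end{proof}

\section{Optimality of the Exponents}\label{sec:low}
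We prove Theorem \ref{thm:low} by prescribing the iterates and then interpolating a convex function
through them, a standard device \cite{THG}. Identify $\C$ with $\R^2$. For
$x=(\theta,u,v)\in\R^3\times\C\times\C$ and $y\in\R^2\times\C$, consider
\begin{equation}\label{test}
\min\{p(\theta,u,v)\mid(\theta_1,\theta_2,u)-y=0,\ \theta_3=0,\ v=0\}.
\end{equation}
The classic ADMM for this problem satisfies parts (ii) and (iii) of Assumption \ref{ass}. Start with
$y=(\theta_1,\theta_2,u)$ and a zero multiplier for the first constraint, and solve the
$y$-subproblems exactly. Both properties then persist. Let $\zeta$ and $\psi$ be the multipliers of
the other two constraints. An iteration amounts to
\begin{equation}\label{run}
\begin{gathered}
\Delta\zeta^k=\tau\sigma\theta_3^k,\qquad\Delta\psi^k=\tau\sigma v^k,\\
d^k\in\partial p(x^k)+\big(\sigma\Delta\theta_1^k,\ \sigma\Delta\theta_2^k,\
\zeta^{k-1}+\sigma\theta_3^k,\ \sigma\Delta u^k,\ \psi^{k-1}+\sigma v^k\big),
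\end{gathered}
\end{equation}
and $\|r^k\|\ge|v^k|$. It suffices to satisfy \eqref{run} for large $k$ with $d^k=O(k^{-\nu})$.
Indeed, we can then renumber the sequence from zero, multiply it by a small $\lambda>0$, and replace
$p$ by $\lambda^2p(\cdot/\lambda)$. This gives $\|d^k\|\le k^{-\nu}$ for all $k\ge1$.

\subsection{Drift, rotation and interpolation}
Fix a rational $\beta$ with $0<\beta<\min\{1/2,1-\nu,\delta/3\}$. Put $b:=1/\beta-3/2$ and
\[
\varphi(\theta):=\frac{\theta_2^{\,b+3}}{\theta_1^{\,b}\,\theta_3},\qquad
D(\theta',\theta):=\varphi(\theta')-\varphi(\theta)-\ip{\nabla\varphi(\theta)}{\theta'-\theta}
\qquad(\theta,\theta'\in\R^3_{++}).
\]
Let $\one:=(1,1,1)$, and let $\Lambda:=\theta'/\theta$ be the componentwise quotient.

\begin{lemma}\label{lem:breg}
With constants depending only on $\beta$,
\[
D(\theta',\theta)\gtrsim
\begin{cases}\varphi(\theta)\|\Lambda-\one\|^2&\mbox{if }\|\Lambda-\one\|\le1/2,\\
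\varphi(\theta)(1+\|\Lambda\|)+\varphi(\theta')&\mbox{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
For $h\in\R^3$ let $h_0:=-bh_1+(b+3)h_2-h_3$ and $H:=h_0^2+bh_1^2+h_3^2$. The Cauchy-Schwarz
inequality gives $(b+3)^2h_2^2\le(b+2)H$. Hence
$\ip h{\nabla^2\varphi(\one)h}=H-(b+3)h_2^2\ge H/(b+3)$. Since $\varphi$ is a monomial, its Hessian is
positive definite everywhere, and $D(\theta',\theta)=\varphi(\theta)D(\Lambda,\one)$. This proves the
first case. In the second, convexity gives
$D(\Lambda,\one)\gtrsim\|\Lambda-\one\|\gtrsim1+\|\Lambda\|$. Consequently
$\varphi(\Lambda)\le D(\Lambda,\one)+C(1+\|\Lambda\|)\lesssim D(\Lambda,\one)$.
\end{proof}

Both examples use the drift
\[
\theta_1^k:=k^{1-\nu},\quad\theta_2^k:=k^{1-\nu-2\beta},\quad\zeta^k:=c_0k^{1-\nu-\beta},\quad
\theta_3^k:=\frac{\Delta\zeta^k}{\tau\sigma}=c_1k^{-\nu-\beta}(1+O(1/k)).
\]
Here $c_1=c_0(1-\nu-\beta)/(\tau\sigma)$, and $c_0>0$ is chosen so that $c_0c_1^2=1$. Since
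$2\beta(b+3)=2+3\beta$, we have $\varphi(\theta^k)\theta_3^k=k^{1-3\nu-3\beta}$. Therefore
$\varphi(\theta^k)\asymp k^{1-2\nu-2\beta}$ and $\partial_3\varphi(\theta^k)=-\zeta^k(1+O(1/k))$,
while the other two partial derivatives are $O(k^{-\nu})$. Thus
\begin{equation}\label{drift}
\nabla\varphi(\theta^k)+(\sigma\Delta\theta_1^k,\ \sigma\Delta\theta_2^k,\
\zeta^{k-1}+\sigma\theta_3^k)=O(k^{-\nu}).
\end{equation}
The next lemma supplies the rotation.

\begin{lemma}\label{lem:rot}
On an interval of large integers, let $\rho_k\ge0$ and $\omega_k\in(0,1]$ satisfy
$|\Delta^j\rho_k|\lesssim k^{a-j}$ for $j=0,1,2$, $\omega_k\gtrsim1/k$ and
$|\Delta\omega_k|\lesssim\omega_k/k$. Let $|e_k|=1$, $e_k=e_{k-1}\exp({\rm i}\sqrt\tau\omega_k)$, and
\[
\psi^k:=\rho_ke_k,\quad v^k:=\Delta\psi^k/(\tau\sigma),\quad u^k:=v^k/\omega_k,\quad
\xi^k:=\psi^{k-1}+(1+\sigma)v^k.
\]
Then $|u^k|+|\xi^k|\lesssim k^a$, $\ |v^k|\gtrsim\rho_k\omega_k$ and
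$|\sigma\Delta u^k+\omega_k\xi^k|\lesssim k^a(\omega_k^2+1/k)$.
\end{lemma}
\begin{proof}
The function $h(\omega):=(1-\exp(-{\rm i}\sqrt\tau\omega))/\omega={\rm i}\sqrt\tau+O(\omega)$ is
smooth. We have $\tau\sigma u^k=e_k\alpha_k$ with
$\alpha_k:=\Delta\rho_k/\omega_k+\rho_{k-1}h(\omega_k)$. The hypotheses give $|\alpha_k|\lesssim k^a$,
$|\Delta\alpha_k|\lesssim k^{a-1}$ and
$\alpha_k={\rm i}\sqrt\tau\rho_k+O(k^a\omega_k+k^{a-1}/\omega_k)$. Hence
\[
\tau\sigma\Delta u^k=e_k\omega_kh(\omega_k)\alpha_k+e_{k-1}\Delta\alpha_k
=-\tau\omega_k\psi^k+O(k^a\omega_k^2+k^{a-1}).
\]
Since $\xi^k=\psi^k+O(k^a\omega_k)$, the two upper bounds follow. Finally,
$|\Delta\psi^k|\ge\rho_k\sin(\sqrt\tau\omega_k)$ and $\sqrt\tau<\pi/2$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $\cF$ be a set of tuples $(\theta,u,\xi,\omega,\gamma)\in\R^3_{++}\times\C^2\times(0,1]\times\R^3$
with $\ip\gamma\theta=0$. To each tuple attach $v:=\omega u$, $x:=(\theta,u,v)$ and
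\[
\ell:=\big(\nabla\varphi(\theta)+\ip\xi u\gamma,\ \omega\xi,\ v-\xi\big).
\]
Suppose that every ordered pair of tuples satisfies
\begin{equation}\label{gap}
D(\theta',\theta)+\tfrac12|v'-v|^2
+\big\langle\xi,\ (\omega'-\omega)u'-\ip\gamma{\theta'-\theta}u\big\rangle\ge0.
\end{equation}
Then there is a closed proper convex $p$ with $\ell\in\partial p(x)$ for every tuple, such that the
origin is a KKT point of \eqref{test}. If $\cF$ is semi-algebraic, so is $p$.
\end{lemma}
\begin{proof}
Put $F:=\varphi(\theta)+\frac12|v|^2$ and $p:=\max\{0,\sup_\cF(F+\ip\ell{\cdot-x})\}$. The left-hand
side of \eqref{gap} equals $F'-F-\ip\ell{x'-x}$. Hence $p(x)=F$ and $\ell\in\partial p(x)$. Since
$\varphi$ is homogeneous of degree two, $\ip\ell x=2F$. So $p(0)=0=\min p$. The last assertion
follows from (S1).
\end{proof}

Suppose now that $\cF$ contains tuples $(\theta^k,u^k,\xi^k,\omega_k,\gamma^k)$ built from the drift
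and Lemma \ref{lem:rot}. Use $\ell^k$ as the subgradient in \eqref{run}. The last component of $d^k$
vanishes, and by \eqref{drift} and Lemma \ref{lem:rot},
\begin{equation}\label{err}
\|d^k\|\lesssim k^{-\nu}+k^{2a}\|\gamma^k\|+k^a(\omega_k^2+1/k).
\end{equation}

\subsection{Proof of Theorem \ref{thm:low}}
\begin{proof}[Proof of part {\rm(i)}]
Let $\Omega(\theta):=(\theta_2/\theta_1)^{1/(8\beta)}$. For a small $\kappa_1>0$, let $\cF$ consist
of all tuples with
\[
\theta_2\le\theta_1,\quad\omega=\Omega(\theta),\quad\gamma=\nabla\Omega(\theta),\quad
|u|^2\le\kappa_1\varphi(\theta),\quad|\xi|^2\le\kappa_1\varphi(\theta).
\]
This set is semi-algebraic, and $\ip\gamma\theta=0$. Since $\Omega$ is a monomial,
$\omega'=\omega\Omega(\Lambda)$ and
$\ip\gamma{\theta'-\theta}=\omega\ip{\nabla\Omega(\one)}{\Lambda-\one}$. So the vector paired with
$\xi$ in \eqref{gap} equals
\[
(1-\Omega(\Lambda)^{-1})(v'-v)+\big(1-\Omega(\Lambda)^{-1}-\ip{\nabla\Omega(\one)}{\Lambda-\one}\big)v.
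\]
If $\|\Lambda-\one\|\le1/2$, its norm is $O(\|\Lambda-\one\|\,|v'-v|+\|\Lambda-\one\|^2|u|)$. The last
term of \eqref{gap} is then at least $-\frac12|v'-v|^2-C\kappa_1\varphi(\theta)\|\Lambda-\one\|^2$.
Otherwise we use $\omega,\omega'\le1$ to bound the absolute value of that term by
\[
C|\xi|\big(|u'|+(1+\|\Lambda\|)|u|\big)\le
C'\kappa_1\big(\varphi(\theta')+\varphi(\theta)(1+\|\Lambda\|)\big).
\]
By Lemma \ref{lem:breg}, \eqref{gap} holds in both cases if $\kappa_1$ is small.

We have $\omega_k:=\Omega(\theta^k)=k^{-1/4}$. Take $a:=1/2-\nu-\beta$ and $\rho_k:=\kappa_2k^a$ in
Lemma \ref{lem:rot}. Since $\varphi(\theta^k)\asymp k^{2a}$, the resulting tuples lie in $\cF$ if
$\kappa_2$ is small. Moreover $k^{2a}\|\gamma^k\|\lesssim k^{2a}/\theta_2^k=k^{-\nu}$ and
$k^a\omega_k^2=k^{-\nu-\beta}$. Thus $d^k=O(k^{-\nu})$ by \eqref{err}, while
$|v^k|\gtrsim k^{1/4-\nu-\beta}$.
\end{proof}

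\begin{proof}[Proof of part {\rm(ii)}]
Here the frequency is constant during widely separated episodes. Choose an integer $N$ with
$(1+\beta)^{N-1}\ge5/\beta$. Let $t_0$ be large and $t_{i+1}:=t_i^{1+\beta}$. The constants below do
not depend on $t_0$ or $i$. Fix a residue class modulo $N$. For $i$ in this class, call
$I_i:=[t_i/4,4t_{i+1}]$ an episode. If $k<k'$ lie in different episodes and $t_0$ is large, then
\begin{equation}\label{sep}
k^4\le(k')^\beta.
\end{equation}
Let $\chi:(0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $(0,1/2]$ and $\chi=1$ on $[1,\infty)$. On
$I_i$, apply Lemma \ref{lem:rot} with
\[
a:=1-\nu-2\beta,\qquad\rho_k:=\chi(k/t_i)\,\chi(t_{i+1}/k)\,k^a,\qquad\omega_k:=t_{i+1}^{-1/2}.
\]
Note that $1/k\lesssim\omega_k\lesssim k^{-1/2}$ on $I_i$, and that $\rho_k$ vanishes near the ends of
$I_i$. Outside the episodes put $\psi^k=u^k=v^k=\xi^k=0$ and $\omega_k=1$. Let $\gamma^k:=0$, and let
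$\cF$ consist of the tuples with $k\ge t_0$. By \eqref{err}, $d^k=O(k^{-\nu})$.

The last term of \eqref{gap} vanishes unless the two tuples have indices $k<k'$ in different
episodes. In that case it is $O(k\,(k')^{1-\nu-2\beta})$, in either order. The second case of Lemma
\ref{lem:breg} applies and gives
\begin{align*}
D(\theta^{k'},\theta^k)&\gtrsim\varphi(\theta^k)\,\theta_1^{k'}/\theta_1^k
\asymp k^{-\nu-2\beta}(k')^{1-\nu},\\
D(\theta^k,\theta^{k'})&\gtrsim\varphi(\theta^{k'})\,\theta_3^k/\theta_3^{k'}
\asymp k^{-\nu-\beta}(k')^{1-\nu-\beta}.
\end{align*}
Both right-hand sides are at least $k^{-2}(k')^{1-\nu-\beta}$. By \eqref{sep}, the ratio of the last
term of \eqref{gap} to the first is $O(1/k)$. So \eqref{gap} holds if $t_0$ is large.

We have obtained a problem and a run with
$|v^k|\gtrsim k^at_{i+1}^{-1/2}\ge k^{1/2-\nu-5\beta/2}$ whenever $t_i\le k\le t_{i+1}$ and $i$ is in
the chosen class. Take the direct sum of the $N$ problems, one for each class. The ADMM decouples on
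it, the errors remain $O(k^{-\nu})$, and $\|r^k\|\gtrsim k^{1/2-\nu-\delta}$ for every $k\ge t_0$.
\end{proof}

\section{Conclusions}\label{sec:end}
Summable tolerances are needed for the convergence of the iterates of the {\sf sGS-imiPADMM}, but not
for its termination. For tolerances $k^{-\nu}$, the critical exponent for termination is $1/2$ on
convex problems and $1/4$ on semi-algebraic ones, for every dual step-length below the golden ratio.
Two points remain open. We have not decided what happens exactly at the critical exponents. For the
convergence of the whole residual sequence on semi-algebraic problems, we have shown only that the
critical exponent lies in $[1/4,1/3]$.

\appendix
\section{Analysis of Inexact Steps along a Monotone Set}\label{app}
We prove Theorem \ref{thm:abs}. The key inequality says that a rotation whose frequency varies like
a power of $t$ must dissipate energy. We then show that long steps would produce a rotation that
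dissipates too little.

\subsection{Additional notation and preliminaries}
Let $\cK$ be the convex hull of $\{(u,v,\ip uv)\mid(u,v)\in\cG\}$. It is semi-algebraic by (S1).
Averaging graph points in this way is the idea behind the transportation formula for enlargements
\cite{BSS}. For $X=(u,v,c)$ and $X'=(u',v',c')$, put
\[
\pr X{X'}:=c+c'-\ip u{v'}-\ip{u'}v.
\]
This expression is affine in each argument and nonnegative on the generators of $\cK$. So it is
nonnegative on $\cK\times\cK$. Moreover,
\begin{equation}\label{pol}
\pr X{X'}=\ip{u-u'}{v-v'}+\tfrac12\pr XX+\tfrac12\pr{X'}{X'}.
\end{equation}
Let $Z=(P,Q,\cdot)$ and $Z'=(P',Q',\cdot)$ satisfy $X\pm Z\in\cK$ and $X'\pm Z'\in\cK$. Add the
inequalities $\pr{X+Z}{X'+Z'}\ge0$ and $\pr{X-Z}{X'-Z'}\ge0$, and repeat with $-Z'$ in place of $Z'$.
This gives
\begin{equation}\label{cross}
|\ip P{Q'}+\ip Q{P'}|\le\pr X{X'}.
\end{equation}

\subsection{The key inequality}
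\begin{proposition}[The key inequality]\label{prop:key}
Let $X(t)$ and $Z_i(t)=(P_i(t),Q_i(t),\cdot)$, $i=1,2$, be semi-algebraic maps on a half-line with
$X(t)\pm Z_i(t)\in\cK$. Suppose that $\alpha\ne\beta$ and, as $t\to\infty$,
\begin{gather*}
\|P_i(t)\|\lesssim t^\alpha,\qquad\|Q_i(t)\|\lesssim t^\beta,\qquad
|\ip{Q_1(t)}{P_2(t)}|\gtrsim t^{\alpha+\beta},\\
\pr{X(t)}{X(t)}\lesssim t^a,\qquad\sup_{1\le\lambda\le2}\pr{X(t)}{X(\lambda t)}\lesssim t^b.
\end{gather*}
Then $2(\alpha+\beta)\le a+b$.
\end{proposition}
\begin{proof}
The last hypothesis with $\lambda=1$ allows us to assume $a\le b$. Write $X=(u,v,c)$ and
$M(t,\lambda):=\ip{u(t)-u(\lambda t)}{v(t)-v(\lambda t)}$. By \eqref{pol}, $M=O(t^b)$ uniformly for
$\lambda\in[1,2]$. By (S3), $M(t,\lambda)=\sum_{j\ge j_0}M_j(\lambda)t^{-j/N}$, where $t^{j_0/N}M$ is
an analytic function of $(t^{-1/N},\lambda)$ near $\{0\}\times[1,2]$. If $M_j$ is the first
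coefficient that does not vanish identically on $[1,2]$, then $-j/N\le b$. Hence
$\partial_\lambda^2M=O(t^b)$ uniformly. Since $M$ and $\partial_\lambda M$ vanish at $\lambda=1$, we
get $|M|\lesssim(\lambda-1)^2t^b$.

Let $F(t,\lambda):=\ip{P_1(t)}{Q_2(\lambda t)}+\ip{Q_1(t)}{P_2(\lambda t)}$. By \eqref{cross} and
\eqref{pol},
\begin{equation}\label{F}
|F(t,\lambda)|\lesssim t^a+(\lambda-1)^2t^b.
\end{equation}
By (S3) again, $t^{-\alpha-\beta}F(t,\cdot)$ converges in $C^1[1,2]$ to
$c_1\lambda^\beta+c_2\lambda^\alpha$, where $c_2\ne0$.

Suppose that $2(\alpha+\beta)>a+b$. Then $\alpha+\beta>a$, and \eqref{F} at $\lambda=1$ forces
$c_1=-c_2$. So the limit has the derivative $(\alpha-\beta)c_2\ne0$ at $\lambda=1$. Choose $\kappa>0$
with $b-\alpha-\beta<\kappa<\alpha+\beta-a$. By the mean value theorem,
$|F(t,1+t^{-\kappa})-F(t,1)|\gtrsim t^{\alpha+\beta-\kappa}$. By \eqref{F}, the same quantity is
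$O(t^a+t^{b-2\kappa})=o(t^{\alpha+\beta-\kappa})$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abs}}
We may assume $\delta\le1$. Put $R:=t\eps$ and $\Gamma:=t^{1/2}T^{-1/4}\eps\ge t^{1/4}\eps$. Suppose
that the conclusion fails along a sequence $t\to\infty$. The constants below are independent of $t$.
Extend $s^k$ by zero outside $0\le k<T$, and extend $u^k$ by constants accordingly. For a sequence
$U$ on the integers, define
\[
\|U\|_1:=\frac1T\sum_k\|U^k\|,\qquad(A_hU)^k:=\frac1h\sum_{j=0}^{h-1}U^{k+j},\qquad
(D_hU)^k:=U^{k+h}-U^k.
\]
These operators commute, and $D_hu=hA_hs$. By assumption $\|s\|_1>t^\delta\Gamma$. By \eqref{hyp},
$\|D_1s\|_1\lesssim\eps$.

\medskip\noindent{\bf Step 1: a scale at which the path turns.}
Let $h_*$ be the largest power of two not exceeding $t^{1/2}T^{1/4}$. Since
$t^\delta\Gamma<\|s\|_1\lesssim\sqrt T\eps$, we have $h_*=o(T)$. Put $N(h):=\|A_h^2s\|_1$. Then
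$N(1)>t^\delta\Gamma$ and $N(h_*)\lesssim R/h_*\lesssim\Gamma$. Let $h$ maximize $h^{\delta/2}N(h)$
over the powers of two in $[1,h_*]$. For large $t$ we have $h<h_*$, and
\[
N(h)\ge t^{\delta/2}\Gamma,\qquad N(2h)\le2^{-\delta/2}N(h),\qquad
N(l)\le(h/l)^{\delta/2}N(h)\quad(l=1,2,4,\ldots,h).
\]
From $A_{2l}=(I+\frac12D_l)A_l$ we get $A_{2l}^2-A_l^2=(I+\frac14D_l)D_lA_l^2$, where $I+\frac14D_l$
has norm one. Taking $l=h$ gives
\begin{equation}\label{turn}
\|D_hA_h^2s\|_1\ge N(h)-N(2h)\gtrsim N(h).
\end{equation}
The operator $A_hD_l=(l/h)D_hA_l$ has norm at most $2l/h$. Apply $A_h$ to the identity
$s=A_h^2s-\sum_l(A_{2l}^2-A_l^2)s$, where $l$ runs over the powers of two below $h$. This gives
\begin{equation}\label{rev}
\|A_hs\|_1\le N(h)+\sum_l(2l/h)N(l)\lesssim N(h).
\end{equation}
Finally, $\|D_hA_h^2s\|_1\le h\|D_1s\|_1\lesssim h\eps$. So \eqref{turn} implies $h\ge t^{1/4}$ for
large $t$.

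\medskip\noindent{\bf Step 2: windows that contain a rotation.}
Let $I:=\{0,\ldots,T-3h\}$ and $G^j:=(u^j,v^j,\ip{u^j}{v^j})$. For $k\in I$, put
\[
X^k:=(A_{3h}G)^k,\qquad Z_1^k:=\tfrac16(D_hA_h^2G)^k,\qquad Z_2^k:=\tfrac16(D_h^2A_hG)^k.
\]
Each $Z_i^k$ is a combination of $G^k,\ldots,G^{k+3h-1}$. Its coefficients sum to zero and have
absolute value at most $1/(3h)$. Hence $X^k\pm Z_i^k\in\cK$. Since $v^j=-s^j+O(\eps)$, the components
of $Z_i=(P_i,Q_i,\cdot)$ are
\[
6P_1=hA_h^3s,\quad6Q_1=-D_hA_h^2s+O(\eps),\quad6P_2=hD_hA_h^2s,\quad6Q_2=-D_h^2A_hs+O(\eps).
\]
Let $\rho_k:=\|(D_hA_h^2s)^k\|$ and $\rho_k':=\|(A_h^3s)^k\|+\|(D_h^2A_hs)^k\|$. By \eqref{turn} and
\eqref{rev}, $\|\rho\|_1\gtrsim t^{\delta/2}\Gamma$ and $\|\rho'\|_1\le K\|\rho\|_1$ for a constant
$K$. We discard three sets of indices.
\begin{itemize}
\item[-] The indices outside $I$ contribute $O(h\sqrt T\eps/T)=O(\Gamma)$ to $\|\rho\|_1$.
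\item[-] The indices in $I$ with $\rho_k<\Gamma$ contribute at most $\Gamma$.
\item[-] The indices with $\rho_k'>4K\rho_k$ contribute at most $\|\rho\|_1/4$.
\end{itemize}
The remaining values $\rho_k$ fall into $O(\log t)$ dyadic ranges. So for large $t$ there are a number
$\varrho\ge\Gamma$ and a set $J\subset I$ of cardinality $\pi T$, with $0<\pi\le1$, such that
\begin{equation}\label{mass}
\pi\varrho\ge t^{\delta/3}\Gamma,
\end{equation}
and $\varrho\le\rho_k\le2\varrho$, $\rho_k'\le8K\varrho$ on $J$. Since $\eps=o(\varrho)$, every
$k\in J$ satisfies
\begin{equation}\label{wit}
\|P_i^k\|\lesssim h\varrho,\qquad\|Q_i^k\|\lesssim\varrho,\qquad
|\ip{Q_1^k}{P_2^k}|\gtrsim h\varrho^2.
\end{equation}

\medskip\noindent{\bf Step 3: the dissipation in a window.}
Let $e^k:=s^k+v^k$ and $1\le l<3h$. For $0\le k<T-l$,
\[
2\ip{(D_lu)^k}{(D_lv)^k}=\|(D_lu)^k\|^2-\|(D_lu)^{k+1}\|^2+\|(D_ls)^k\|^2
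+2\ip{(D_lu)^k}{e^{k+l}-e^k}.
\]
Sum over these $k$. By \eqref{hyp}, the telescoping part and $\sum_k\|(D_ls)^k\|^2$ are
$O(l^2T\eps^2)$. Summation by parts turns the sum of the last inner products into $2l$ boundary terms,
each $O(l\sqrt T\eps^2)$, and a sum bounded by
$C\eps T\|D_l^2u\|_1\le C\eps Tl^2\|D_1s\|_1$. Altogether,
\[
\sum_{0\le k<T-l}\ip{(D_lu)^k}{(D_lv)^k}\lesssim h^2T\eps^2,
\]
and each term is nonnegative. Now $\pr{X^k}{X^k}$ is the mean of $\ip{u^i-u^j}{v^i-v^j}$ over all
$i,j\in[k,k+3h)$. Therefore $\sum_{k\in I}\pr{X^k}{X^k}\lesssim h^2T\eps^2$. By Markov's inequality,
there is $J'\subset J$ with $|J'|\ge|J|/2$ such that
\begin{equation}\label{diss}
\pr{X^k}{X^k}\lesssim h^2\eps^2/\pi\qquad(k\in J').
\end{equation}

\medskip\noindent{\bf Step 4: the mean over all windows.}
We have $v^j=-s^j+e^j$ and $2\ip{u^j}{v^j}=\|u^j\|^2-\|u^{j+1}\|^2+\|s^j\|^2+2\ip{u^j}{e^j}$. Since
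$T\eps\le R$, it follows that $\|\sum_jv^j\|\lesssim R$ and $\sum_j\ip{u^j}{v^j}\lesssim R^2$ over any
subinterval of $[0,T)$. The mean $\overline X=(\bar u,\bar v,\bar c)$ of $X^k$ over $k\in I$ is an
average of means of $G^j$ over intervals of length $|I|\ge T/2$. Hence
\begin{equation}\label{mean}
\|\bar u\|\lesssim R,\qquad\|\bar v\|\lesssim R/T,\qquad\bar c\lesssim R^2/T.
\end{equation}
By Carath\'eodory's theorem, the mean of $X^k$ over $J'$ is a convex combination of at most $2d+2$ of
these points. One of them has weight at least $1/(2d+2)$. Fix its index $k\in J'$ and drop it from the
notation. With $\pi':=\pi/(4d+4)$, we obtain
\begin{equation}\label{mix}
\overline X=\pi'X+(1-\pi')Y\quad\mbox{for some }Y\in\cK,\qquad X\pm Z_i\in\cK.
\end{equation}

\medskip\noindent{\bf Step 5: passage to a semi-algebraic curve.}
The numbers $h,\varrho,\pi$ lie between fixed powers of $t$. Along a subsequence,
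$h=t^{h_0+o(1)}$, $\varrho=t^{\varrho_0+o(1)}$ and $\pi=t^{\pi_0+o(1)}$, where $h_0\ge1/4$ and
$\pi_0\le0$. Fix $\vartheta\in(0,1/8)$. Consider all real tuples
$(t,h,\varrho,\pi,\eps,T,X,Y,Z_1,Z_2)$ with $0<\pi\le1$ such that
\begin{itemize}
\item[-] \eqref{wit}--\eqref{mix} hold, with the constants found above and $R=t\eps$;
\item[-] each of $h,\varrho,\pi,\eps,T$ lies between two fixed rational powers of $t$, whose exponents
enclose $h_0,\varrho_0,\pi_0,-\nu,\gamma$, respectively, strictly and within distance $\vartheta$.
\end{itemize}
This set is semi-algebraic and contains points with arbitrarily large $t$. By (S2) it contains a
semi-algebraic curve parametrized by $t$. By (S3), on this curve $h\varrho\asymp t^\alpha$ and
$\varrho\asymp t^\beta$, where $\alpha-\beta\ge1/8$ and $\alpha+\beta=h_0+2\varrho_0+O(\vartheta)$.
For $1\le\lambda\le2$, the nonnegativity of $\pr\cdot\cdot$ on $\cK\times\cK$, \eqref{mix} and
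\eqref{mean} give
\[
\pr{X(t)}{X(\lambda t)}\le\frac{\pr{\overline X(t)}{\overline X(\lambda t)}}{\pi'(t)\,\pi'(\lambda t)}
\lesssim t^{\,2-2\nu-\gamma-2\pi_0+O(\vartheta)}.
\]
By \eqref{diss}, $\pr{X(t)}{X(t)}\lesssim t^{\,2h_0-2\nu-\pi_0+O(\vartheta)}$. Apply Proposition
\ref{prop:key} and let $\vartheta\to0$. The exponent $h_0$ cancels, and we obtain
\[
4\varrho_0+3\pi_0\le2-\gamma-4\nu.
\]
On the other hand, \eqref{mass} gives $4\varrho_0+4\pi_0\ge2-\gamma-4\nu+4\delta/3$. Since
$\pi_0\le0$, these two inequalities contradict each other. \qed

\end{document}
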